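\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\begin{document}

\title{\sc Equilibrium balking in a clearing queueing system with non-exponential alternating environment: the limits of the threshold structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We consider a station that is emptied at each visit of a vehicle. Arrivals and visits are Poisson, with rates set by a hidden environment that alternates between two states. An arriving customer sees only the queue length and then joins or balks. For exponential phase lengths, Economou and Manou showed that a threshold or a reverse-threshold equilibrium always exists. We allow independent phase lengths with general laws of finite mean. When the less congested phase has a log-convex density, we prove that such an equilibrium exists for all rates and rewards if and only if the more congested phase has increasing mean residual life. The `only if' part needs no assumption on the less congested phase. We also show that the log-convex density cannot be replaced by a decreasing failure rate. We construct two laws whose failure rates are decreasing and uniformly as close to $1$ as desired, together with rates and rewards for which no equilibrium of either type exists.

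\section{Introduction}

In a stochastic clearing system, customers accumulate until the server removes them all at once (Stidham (1974)). The standard example is a station served by a vehicle of ample capacity. The customers do not delay each other, so the queue length matters to a newcomer only as evidence about the time of the next visit.

The analysis of joining and balking in queues goes back to Naor (1969); see Hassin and Haviv (2003) for a survey. Economou and Manou (2013) carried it out for a clearing system driven by a two-state Markov chain. In state $e$ the arrival rate is $\lambda_e$, the visit rate is $\mu_e$ and the congestion is $\rho_e=\lambda_e/\mu_e$. Their main results concern the \emph{almost observable} case, in which customers see the queue but not the environment. If $(\mu_1-\mu_2)(\rho_1-\rho_2)<0$, there is an equilibrium in which customers join short queues (a threshold strategy). If the product is positive, there is one in which they join long queues (a reverse-threshold strategy). This sign rule does not involve the switching rates. Its intuition, that a long queue points to the congested state, does not appear to need exponential phases either. Its proof, however, rests on the explicit stationary distribution of the Markov chain.

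Related work has generalized other parts of the model. Manou, Economou and Karaesmen (2014) and Manou, Canbolat and Karaesmen (2017) treat stations with a constant arrival rate and renewal visits, and Kerner (2011) treats the observable $M/G/1$ queue. We take from this line of work the idea that a queue length is informative through a mean residual life. There the law of the time between services is given, whereas here it has to be derived from the environment and the visits need not form a renewal process. Avrachenkov and Yechiali (2026) study an $M/M/1$-type queue with two exponential phases, and they obtain the same sign condition in the limit of slow switching. We know of no earlier equilibrium result for the clearing system with non-exponential phases.

The aim of this paper is to find how far the sign rule extends when the environment is a stationary alternating renewal process. Let state $1$ be the more congested one, and let $F_1,F_2$ be the laws of the phase lengths, with finite means. We prove the following.
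\begin{itemize}
\item If $F_1$ has increasing mean residual life (IMRL) and $F_2$ has a log-convex density, then the sign rule holds for all rates with $\rho_1>\rho_2$, and so does the description of the equilibria that goes with it (Theorem \ref{exist}).
\item If $F_1$ is not IMRL then, whatever $F_2$ is, there are rates and rewards with neither a threshold nor a reverse-threshold equilibrium (Theorem \ref{main}). Thus IMRL is the exact condition on $F_1$ when $F_2$ has a log-convex density. Deterministic, uniform and lognormal phases violate it, as do Erlang phases with two or more stages.
\item The same non-existence occurs for certain laws $F_1,F_2$ that both have decreasing failure rate (DFR), with failure rates as close to $1$ as desired (Theorem \ref{dfr}).
\end{itemize}

The proofs reduce the game to one question: is the Laplace transform of the time spent in state $2$ during $[0,t]$ a log-convex function of $t$? For a single renewal process, monotonicity results under DFR and IMRL assumptions are due to Brown (1980, 1981) and Shanthikumar (1988); see also Yu (2011). These results suggest that two DFR phases should suffice, and our example shows that they do not. Our positive result combines an induction on residual lives, in the spirit of these papers, with a sign-change argument of the kind used in total positivity (Karlin (1968)).

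The paper has the following plan. Section 2 introduces the model. Section 3 expresses the mean sojourn times and the equilibrium conditions through the occupation time of state $2$. Section 4 contains the log-convexity theorem and the DFR example. Section 5 derives the results on equilibria, and Section 6 concludes.

\section{The model}

The environment $\{E(t):t\in\mathbb{R}\}$ is a stationary alternating renewal process on $\{1,2\}$. A phase in state $e$ has law $F_e$ on $(0,\infty)$, survival function $\bar F_e$ and finite mean $m_e$. We put $m=m_1+m_2$ and $p_e=m_e/m$. Stationarity means that the phase covering time $0$ is of type $e$ and has length in $dx$ with probability $xF_e(dx)/m$, that the origin is uniform within it, and that all other phases have independent lengths.

Given the environment, potential customers and visits form independent Poisson processes with rates $\lambda_{E(t)}>0$ and $\mu_{E(t)}>0$. Each visit serves everybody present. A customer who joins earns $R>0$, pays $C>0$ per unit of waiting time and cannot renege. A customer who balks gets $0$. Customers know the parameters and observe only the queue length.

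A strategy is a sequence $(\theta_0,\theta_1,\ldots)$, where $\theta_n$ is the probability of joining a queue of length $n$. Suppose that everybody uses it. It is an \emph{equilibrium} if, at each $n$ observed with positive probability, the expected net benefit of joining is nonnegative when $\theta_n>0$ and nonpositive when $\theta_n<1$. We identify strategies that differ only at queue lengths that are never observed.

\begin{defn}
The \emph{threshold} strategy $\lceil n_0,\theta\rceil$ joins below $n_0$, joins with probability $\theta$ at $n_0$ and balks above $n_0$. We write $\lceil n_0\rceil=\lceil n_0,0\rceil$. The \emph{reverse-threshold} strategy $\lfloor n_0,\theta\rfloor$ balks below $n_0$, joins with probability $\theta$ at $n_0$ and joins above $n_0$. The strategies `always balk' $\lceil0\rceil$ and `always join' $\lceil\infty\rceil$ belong to both classes.
\end{defn}

This is the notation of Economou and Manou (2013). A strategy with $\theta_0=0$ keeps the station empty. Hence the reverse-threshold strategies reduce to $\lceil0\rceil$, $\lceil\infty\rceil$ and $\lfloor0,\theta\rfloor$ with $0<\theta<1$.

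A law $F$ with finite mean is \emph{IMRL} if $t\mapsto\int_t^\infty\bar F(y)\,dy$ is positive and log-convex on $[0,\infty)$. Equivalently, its support is unbounded and its mean residual life is nondecreasing. It is \emph{DFR} if $\bar F$ is log-convex. A log-convex density on $(0,\infty)$ implies DFR, and DFR implies IMRL. Mixtures of exponentials have log-convex densities; these include the gamma and Weibull laws with shape at most $1$.

Finally, let $O(t)$ be the time spent in state $2$ during $[0,t]$, and define
\begin{equation}
V_\kappa(t)=\E\,e^{-\kappa O(t)},\qquad t\ge0,\ \kappa>0 .
\end{equation}

\section{The almost observable case: Preliminaries}

\subsection{Mean sojourn times}

We begin with some elementary properties of $V_\kappa$.

\begin{lem}\label{basic}
The function $\ell=\log V_\kappa$ is continuously differentiable and $-\kappa\le\ell'\le0$. Moreover, $\ell(t)>t\ell'(0)$ for all small $t>0$.
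\end{lem}

\begin{proof}
We have $V_\kappa(t)=1-\kappa\int_0^t\E[e^{-\kappa O(y)};E(y)=2]\,dy$. The integrand is continuous, because a fixed time is almost surely not a switching time. This gives the first statement and $\ell'(0)=-\kappa p_2$. For small $t$, the variable $O(t)$ takes each of the values $0$ and $t$ with positive probability. Its mean is $p_2t$, so the strict form of Jensen's inequality gives the second statement.
\end{proof}

Consider a tagged arriving customer. Let $N$ be the number of potential customers who arrived before him and after the last visit, and let $W$ be the time until the next visit. Neither variable depends on the strategies. The quantity $w_n=\E[W\mid N=n]$ is his mean sojourn time when everybody joins and he finds $n$ customers. We write $\pi_n(t)=e^{-t}t^n/n!$.

\begin{prop}\label{clock}
Suppose that $\rho_1>\rho_2$, and put $\kappa=1/\rho_2-1/\rho_1$. Let $\tilde V_\kappa$ be the function $V_\kappa$ of the environment in which every phase of type $e$ is stretched by the factor $\lambda_e$. Put
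\[
v(t)=e^{-t/\rho_1}\tilde V_\kappa(t),\qquad
\alpha=\frac{\mu_2-\mu_1}{\mu_1\mu_2(\rho_1-\rho_2)},\qquad
\beta=\frac{\lambda_1-\lambda_2}{\mu_1\mu_2(\rho_1-\rho_2)} .
\]
Then
\begin{equation}\label{wn}
\Pp(N=n)=\int_0^\infty\pi_n(t)(-v'(t))\,dt,\qquad
w_n=\beta+\frac{\alpha}{\Pp(N=n)}\int_0^\infty\pi_n(t)v(t)\,dt .
\end{equation}
If $\tilde V_\kappa$ is log-convex, then $w_n$ is strictly increasing when $\mu_1<\mu_2$ and strictly decreasing when $\mu_1>\mu_2$.
\end{prop}

\begin{proof}
Let the tagged customer arrive at time $0$. By the Mecke formula (Last and Penrose (2017), Chapter 4), he sees the law of the environment weighted by $\lambda_{E(0)}$. Given the environment, the visits and the other arrivals are Poisson as before. In particular, the phase covering $0$ is of type $e$ and has length in $dx$ with probability proportional to $\lambda_exF_e(dx)$.

Now measure time by the clock $\int_0^t\lambda_{E(y)}dy$. The environment becomes the stationary alternating renewal process $\tilde E$ with stretched phases. Arrivals have rate $1$, and visits have rate $1/\rho_e$ in state $e$. Let $A$ be the time since the last visit and $B$ the time until the next one, both on this clock. Stationarity gives $\Pp(A>t,B>y)=v(t+y)$. Hence $A$ has density $-v'$, and $\E[B;A\in dt]=v(t)\,dt$. Given the environment and the visits, $N$ is Poisson with mean $A$.

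The constants $\alpha,\beta$ solve $1/\lambda_e=\alpha+\beta/\rho_e$ for $e=1,2$. Therefore
\[
W=\int_0^B\frac{dy}{\lambda_{\tilde E(y)}}=\alpha B+\beta\int_0^B\frac{dy}{\rho_{\tilde E(y)}} .
\]
The last integral is a standard exponential variable, independent of the environment and of the past. This proves \eqref{wn}.

Equivalently, $w_n=\beta+\alpha\,\E[k(A)\mid N=n]$, where $k=v/(-v')$ is bounded and continuous. If $\tilde V_\kappa$ is log-convex, then $k$ is nondecreasing, and by Lemma \ref{basic} it is not constant. The law of $A$ given $N=n$ has a positive density, and its size-biased version is the law of $A$ given $N=n+1$. So $\E[k(A)\mid N=n]$ is strictly increasing in $n$. Finally, $\alpha$ has the sign of $\mu_2-\mu_1$.
\end{proof}

The last step is a version of the classical transfer of ageing properties to Poisson mixtures (Block and Savits (1980)). If $\rho_1=\rho_2$, then on the new clock the visits are independent of the environment. In that case $N$ is independent of $W$, and $w_n$ is constant.

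\subsection{Expected net benefit functions}

For $n\ge0$ and $\theta\in[0,1]$ we define
\begin{equation}
\phi_n=\Pp(N=n)(R-Cw_n),\qquad
\Phi(n,\theta)=\sum_{i\ge n}(1-\theta)^{i-n}\phi_i .
\end{equation}
For exponential phases, $\Phi$ is a positive multiple of the function $F(n,\theta)$ of Economou and Manou (2013). Their equilibrium conditions remain valid for arbitrary phase laws, as we now check.

\begin{prop}\label{cond}
Let $0\le n_0<\infty$ and $0<\theta<1$.
\begin{enumerate}
\item[(i)] $\lceil\infty\rceil$ is an equilibrium if and only if $\phi_n\ge0$ for all $n$.
\item[(ii)] $\lceil n_0\rceil$ is an equilibrium if and only if $\phi_n\ge0$ for $n<n_0$ and $\Phi(n_0,0)\le0$.
\item[(iii)] $\lceil n_0,\theta\rceil$ is an equilibrium if and only if the conditions in (ii) hold and $\Phi(n_0,\theta)=0$.
\item[(iv)] $\lfloor0,\theta\rfloor$ is an equilibrium if and only if $\Phi(0,\theta)=0$ and $\Phi(n,\theta)\ge0$ for $n\ge1$.
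\end{enumerate}
\end{prop}

\begin{proof}
Given $N=i$, the queue length is determined by the coin tosses of $i$ customers, and these are independent of $W$. Under $\lceil n_0,\theta\rceil$ the length is $i$ if $i<n_0$. Otherwise it is $n_0$ with probability $(1-\theta)^{i-n_0}$ and $n_0+1$ with the remaining probability. So the benefits of joining at $n<n_0$, at $n_0$ and at $n_0+1$ have the signs of $\phi_n$, $\Phi(n_0,\theta)$ and $\Phi(n_0,0)-\Phi(n_0,\theta)$ respectively. This gives (iii), and the same argument gives (i) and (ii).

Under $\lfloor0,\theta\rfloor$ the length is $0$ with probability $(1-\theta)^i$, and it is $n\in\{1,\ldots,i\}$ with probability $\theta(1-\theta)^{i-n}$. So the benefit at $n$ has the sign of $\Phi(n,\theta)$, which gives (iv).
\end{proof}

\section{The almost observable case: Log-convexity}

In this section we study when $V_\kappa$ is log-convex. We first work in discrete time, then pass to the limit, and finally construct the DFR example.

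\subsection{Discrete phase lengths}

Let $E_1,E_2,\ldots$ be a stationary alternating renewal sequence. Its phase lengths have probability functions $f_1,f_2$ on $\{1,2,\ldots\}$, with finite means. Put $G_e(k)=\sum_{j\ge k}f_e(j)$, and assume that $G_1>0$ and $f_2>0$. We define
\[
g(k)=\frac{G_1(k)}{\sum_{j\ge k}G_1(j)},\qquad \gamma=g(1)\in(0,1),\qquad q(k)=\frac{f_2(k+1)}{f_2(k)} .
\]
Throughout this subsection we fix $z\in(0,1)$ and assume that
\begin{equation}\label{D}
g\ \text{is nonincreasing},\qquad q\ \text{is nondecreasing},\qquad \gamma f_2(1)\le(1-\gamma)q(1).
\end{equation}
The first two conditions are the discrete forms of IMRL and log-convexity. The third will hold automatically for a fine discretization.

We need two properties of an auxiliary linear system. Given numbers $r_j\in(0,1]$, consider scalars $a_j$ and sequences $b_j=(b_j(k))_{k\ge1}$ that satisfy
\begin{equation}\label{free}
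\begin{aligned}
a_{j+1}&=(1-\gamma r_j)a_j+\gamma b_j(1),\\
b_{j+1}(k)&=z\big(r_jf_2(k)a_j+b_j(k+1)\big).
\end{aligned}
\end{equation}
We call a solution on $n_0\le j\le n$ \emph{admissible} if $b_{n_0}(k)=\sum_{i\ge0}d_if_2(k+i)$ for a bounded sequence $d_i\le0$.

\begin{lem}\label{sign}
Every admissible solution has the following properties.
\begin{enumerate}
\item[(i)] If $a_n\le0$, then $b_n(k)\le0$ for all $k$.
\item[(ii)] If $a_{n_0}/\gamma+\sum_kb_{n_0}(k)\ge0$, then $a_n\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The coefficients in \eqref{free} are nonnegative, so the set $\{a\le0,\ b\le0\}$ is invariant. It therefore suffices to treat the first index at which $a\le0$. If this index is $n_0$, there is nothing to prove. Otherwise call it $j+1$, so that $a_{n_0},\ldots,a_j>0$, and put $D=j-n_0$.

Iterating \eqref{free} gives $b_j(k)=\sum_{i\ge0}d'_if_2(k+i)$, with $d'_i>0$ for $i<D$ and $d'_i\le0$ for $i\ge D$. Since $q$ is nondecreasing,
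\begin{equation}\label{onechange}
b_j(k+1)=\sum_{i\ge0}d'_i\,q(k+i)f_2(k+i)\le q(k+D)\,b_j(k).
\end{equation}
From $a_{j+1}\le0$ we get $b_j(1)\le-(1-\gamma)a_j/\gamma<0$. By \eqref{onechange} and induction on $k$, all the $b_j(k)$ are negative and $b_j(k+1)\le q(k)b_j(k)$. Thus $b_j(k)/f_2(k)$ is nonincreasing in $k$, and
\[
b_j(k+1)\le\frac{f_2(k+1)}{f_2(1)}\,b_j(1)\le\frac{q(1)f_2(k)}{f_2(1)}\,b_j(1).
\]
Substituting in \eqref{free} and using \eqref{D}, we obtain
\[
b_{j+1}(k)\le zf_2(k)\,a_j\Big(1-\frac{(1-\gamma)q(1)}{\gamma f_2(1)}\Big)\le0 .
\]

(ii) Put $M_j=a_j/\gamma+\sum_kb_j(k)$. Summing \eqref{free} over $k$ gives
\begin{equation}\label{mass}
\sum_kb_{j+1}(k)=z\Big(M_j-\frac{a_{j+1}}{\gamma}\Big),\qquad
M_{j+1}=zM_j+(1-z)\frac{a_{j+1}}{\gamma}.
\end{equation}
We have $M_{n_0}\ge0$, and so $a_{n_0}\ge0$. Suppose that $M_j\ge0$. If $a_{j+1}<0$, the first identity gives $\sum_kb_{j+1}(k)>0$, which contradicts (i). Hence $a_{j+1}\ge0$, and the second identity gives $M_{j+1}\ge0$. The claim follows by induction.
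\end{proof}

Let $O_n$ be the number of indices $j\in\{1,\ldots,n\}$ with $E_j=2$.

\begin{prop}\label{discrete}
Under \eqref{D}, the sequence $v_n=\E z^{O_n}$, $n\ge0$, is log-convex.
\end{prop}

\begin{proof}
We use the following starting conditions, which differ only in the first phase.
\begin{itemize}
\item $\circ$: a phase of type $1$ with length law $f_1$.
\item $[1,k]$: a phase of type $1$ whose length is $j\ge1$ with probability proportional to $G_1(k+j-1)$.
\item $[2,k]$: a phase of type $2$ whose length is $j\ge1$ with probability proportional to $f_2(k+j-1)$.
\end{itemize}
The stationary start conditioned on $E_1=1$ is $[1,1]$. Conditioned on $E_1=2$, it is a mixture of the starts $[2,k]$. For a start $x$ and $n\ge1$, put
\[
S_n(x)=\E_xz^{O_n},\qquad T_n(x)=\E_x[z^{O_n};E_n=1],\qquad J_n(x)=\frac{T_n(x)}{S_n(x)} .
\]
With $S_0=1$ we have $S_{n-1}=T_n+(S_n-T_n)/z$, so that
\begin{equation}\label{prod}
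S_n(x)=\prod_{j=1}^n\frac{z}{1-(1-z)J_j(x)} .
\end{equation}

Let $Y$ stand for $S$ or $T$. Conditioning on the first step, and using $G_1(j)=f_1(j)+G_1(j+1)$, we get
\begin{align}
Y_{n+1}[1,k]&=g(k)Y_n[2,1]+(1-g(k))Y_n[1,k+1],\label{ra}\\
G_2(k)Y_{n+1}[2,k]&=z\big(f_2(k)Y_n(\circ)+G_2(k+1)Y_n[2,k+1]\big),\label{rb}\\
Y_n[1,1]&=\gamma Y_n(\circ)+(1-\gamma)Y_n[1,2].\label{rc}
\end{align}
Write $a_n^Y=Y_n[1,1]$ and $b_n^Y(k)=G_2(k)Y_n[2,k]$. Then these equations give
\begin{equation}\label{driven}
\begin{aligned}
a^Y_{n+1}&=a^Y_n-\gamma Y_n(\circ)+\gamma b^Y_n(1),\\
b^Y_{n+1}(k)&=z\big(f_2(k)Y_n(\circ)+b^Y_n(k+1)\big).
\end{aligned}
\end{equation}

We prove the following two statements for all $n\ge1$:
\[
(\mathrm{I}_n)\ \ J_n[1,k]\ \text{is nondecreasing in }k;\qquad
(\mathrm{II}_n)\ \ J_n[2,k]\le J_n[1,1]\ \text{for all }k .
\]
Statement $(\mathrm{I}_1)$ holds because $J_1[1,k]=1$. Assume $(\mathrm{I}_j)$ for all $j\le n$. We deduce $(\mathrm{II}_n)$ and then $(\mathrm{I}_{n+1})$.

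\medskip\noindent\emph{Step 1: a decomposition of $T$.} Let $j\le n$. By \eqref{prod}, $S_j[1,k]$ is nondecreasing in $k$. Hence \eqref{rc} gives $r_j:=S_j(\circ)/S_j[1,1]\in(0,1]$. Also by \eqref{rc}, $J_j[1,1]$ is a weighted average, with positive weights, of $J_j(\circ)$ and $J_j[1,2]$. So $J_j(\circ)\le J_j[1,1]$, which means that
\[
\sigma_j:=r_jT_j[1,1]-T_j(\circ)\ge0 .
\]
By \eqref{driven}, $(a^S,b^S)$ solves \eqref{free} with these $r_j$. The pair $(a^T,b^T)$ solves the same system with the extra term $\sigma_j\cdot(\gamma,-zf_2)$ added at step $j\to j+1$. By linearity,
\begin{equation}\label{duh}
(a_n^T,b_n^T)=U^{(0)}_n+\sum_{j=1}^{n-1}\sigma_jU^{(j)}_n .
\end{equation}
Here $U^{(0)}$ solves \eqref{free} from the value $(1,0)$ at time $1$. For $j\ge1$, $U^{(j)}$ solves it from the value $(\gamma,-zf_2)$ at time $j+1$.

\medskip\noindent\emph{Step 2: proof of $(\mathrm{II}_n)$.} Let $(a,b)$ be any of the solutions $U^{(j)}$. It is admissible, and its initial value of $a/\gamma+\sum_kb(k)$ is $1/\gamma$ or $1-z$. Lemma \ref{sign}(ii) gives $c:=a_n/a_n^S\ge0$.

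We have $b_1^S(k)=z\sum_{i\ge0}f_2(k+i)$. By \eqref{driven}, every later $b^S$ is also a combination of the sequences $f_2(\cdot+i)$ with bounded nonnegative coefficients. Hence $(a,b)-c\,(a^S,b^S)$ is admissible. Its first component vanishes at time $n$, so Lemma \ref{sign}(i) gives
\[
b_n(k)\le\frac{a_n}{a_n^S}\,b_n^S(k)\qquad\text{for all }k .
\]
This inequality is linear in $(a,b)$. By \eqref{duh} it also holds for $(a^T,b^T)$, and this is $(\mathrm{II}_n)$.

\medskip\noindent\emph{Step 3: proof of $(\mathrm{I}_{n+1})$.} By \eqref{ra},
\[
J_{n+1}[1,k]-J_n[2,1]=t_k\big(J_n[1,k+1]-J_n[2,1]\big),
\]
where $t_k\in(0,1)$ is given by
\[
\frac{t_k}{1-t_k}=\frac{(1-g(k))S_n[1,k+1]}{g(k)S_n[2,1]} .
\]
The factor $t_k$ is nondecreasing in $k$ by \eqref{D} and Step 1. The other factor is nonnegative and nondecreasing by $(\mathrm{I}_n)$ and $(\mathrm{II}_n)$. This completes the induction.

\medskip
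Finally, let $n\ge2$, and let $\Pp^*$ be the stationary law weighted by $z^{O_n}/v_n$. By $(\mathrm{II}_n)$,
\[
\Pp^*(E_n=1\mid E_1=1)\ge\Pp^*(E_n=1\mid E_1=2).
\]
Put $\zeta(1)=1$ and $\zeta(2)=1/z$. Then $\zeta(E_1)$ and $\zeta(E_n)$ have nonnegative covariance under $\Pp^*$. By stationarity, each has mean $v_{n-1}/v_n$ and their product has mean $v_{n-2}/v_n$. Hence $v_{n-2}v_n\ge v_{n-1}^2$.
\end{proof}

\subsection{General phase lengths}

We now return to continuous time.

\begin{thm}\label{lc}
\begin{enumerate}
\item[(i)] If $F_1$ is IMRL and $F_2$ has a log-convex density, then $V_\kappa$ is log-convex for every $\kappa>0$.
\item[(ii)] For arbitrary $F_2$, if $V_\kappa$ is log-convex for every $\kappa>0$, then $F_1$ is IMRL.
\end{enumerate}
\end{thm}

\begin{proof}
Put $u(t)=m_1^{-1}\int_t^\infty\bar F_1(y)\,dy$.

(i) Let $f$ be the density of $F_2$. Being log-convex and integrable, it is positive and nonincreasing. For a mesh $\tau\in(0,1/2)$, define discrete laws by
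\[
G_1(k)=\frac{\int_{(k-1)\tau}^{k\tau}\bar F_1(y)\,dy}{\int_0^\tau\bar F_1(y)\,dy},\qquad
f_2(k)=\int_{(k-1)\tau}^{k\tau}f(y)\,dy .
\]
Then $g(k)=1-u(k\tau)/u((k-1)\tau)$, which is nonincreasing because $u$ is log-convex. The Cauchy--Schwarz inequality gives $f_2(k+1)^2\le f_2(k)f_2(k+2)$, so $q$ is nondecreasing. Moreover $\gamma\le\tau/m_1$, $f_2(2)\ge\tau f(1)$ and $f_2(1)\to0$ as $\tau\to0$. Hence $\gamma\to0$ and $\gamma f_2(1)/q(1)\to0$, and \eqref{D} holds for small $\tau$.

The discrete phase lengths, multiplied by $\tau$, converge in distribution to $F_1,F_2$, and their means converge to $m_1,m_2$. Hence the stationary laws of the initial state and of the residual length of the first phase converge too. We can thus couple the processes so that, almost surely, the initial states eventually agree and every phase length converges. Then $\tau O_{\lfloor t/\tau\rfloor}\to O(t)$ almost surely. With $z=e^{-\kappa\tau}$ we get $v_{\lfloor t/\tau\rfloor}\to V_\kappa(t)$. The log-convexity in Proposition \ref{discrete} passes to the limit.

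(ii) For $t>0$ we have $V_\kappa(t)\to\Pp(O(t)=0)=p_1u(t)$ as $\kappa\to\infty$. So $u(cs+(1-c)t)\le u(s)^cu(t)^{1-c}$ for $s,t>0$ and $0<c<1$. Since $u$ is continuous and positive near $0$, this inequality forces $u>0$ everywhere. Thus $u$ is positive and log-convex.
\end{proof}

\subsection{Two DFR laws without log-convexity}

In the next example each failure rate has one small downward step. Log-convexity fails through a term of second order in the first step and first order in the second. We choose the positions and sizes of the steps so that this term dominates at one particular time.

For a large $L$, put
\begin{equation}\label{param}
\varepsilon=L^{-5},\qquad L_1=2L,\quad \delta_1=\varepsilon e^{-20L},\qquad L_2=L,\quad \delta_2=\varepsilon .
\end{equation}
Let $F_e$ have failure rate $1$ on $[0,L_e)$ and $1-\delta_e$ on $[L_e,\infty)$. Both laws are DFR.

\begin{prop}\label{example}
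For all sufficiently large $L$, the function $V_{10}$ of these two laws is not log-convex.
\end{prop}

\begin{proof}
Write $\kappa=10$, $V=V_\kappa$, $s_1=s$, $s_2=s+10$ and $x=s+11$. The constants in $O(\cdot)$ terms do not depend on $L$.

\medskip\noindent\emph{Step 1: the Laplace transform of $V$.} This computation is classical (Tak\'acs (1957)). For $\mathrm{Re}\,s>0$, let $H_e=\int_0^\infty e^{-s_et}\bar F_e(t)\,dt$ and $\hat f_e=1-s_eH_e$. Let $y_e$ be the transform of $\E e^{-\kappa O(t)}$ when a new phase of type $e$ begins at time $0$. Then $y_e=H_e+\hat f_ey_{3-e}$, whence
\[
y_2-\frac1{s_1}=-\frac{\kappa H_2}{s_1(1-\hat f_1\hat f_2)},\qquad
y_1-\frac1{s_2}=\frac{\kappa H_1}{s_2(1-\hat f_1\hat f_2)} .
\]
A stationary start in state $e$ has transform $1/s_e+(H_e/m_e)(y_{3-e}-1/s_e)$. Averaging over $e$ gives
\begin{equation}\label{LT}
\int_0^\infty e^{-st}V(t)\,dt=\frac{p_1}{s_1}+\frac{p_2}{s_2}+\frac{\kappa^2}{m}K(s),
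\end{equation}
where
\[
K=-\frac1{s_1s_2Q},\qquad Q=\frac{s_2}{H_1}+\frac{s_1}{H_2}-s_1s_2 .
\]
For our laws, $H_e=(1+\xi_e)/(s_e+1)$ with
\[
\xi_1=\frac{\varepsilon e^{-2Lx}}{s+1-\delta_1},\qquad \xi_2=\frac{\varepsilon e^{-Lx}}{x-\varepsilon}.
\]
Put $\omega_1=s_2(s+1)$, $\omega_2=s_1x$ and $P=s^2+12s+10$. Then $P=(s+\eta_1)(s+\eta_2)$ with $\eta_1=6-\sqrt{26}$ and $\eta_2=6+\sqrt{26}>11.09$, and
\begin{equation}\label{Q}
Q=P-\omega_1\frac{\xi_1}{1+\xi_1}-\omega_2\frac{\xi_2}{1+\xi_2}.
\end{equation}

\medskip\noindent\emph{Step 2: inversion.} Equation \eqref{Q} can also be written as $Q=P-s_2\nu_1-s_1\nu_2$, where
\[
\nu_e=\frac{\delta_ee^{-(s_e+1)L_e}}{1-\delta_e\int_0^{L_e}e^{-(s_e+1)y}\,dy}.
\]
In the half-plane $\mathrm{Re}\,x\ge-1/L$ we have $\delta_e|e^{-(s_e+1)y}|\le e^2\varepsilon$ for $0\le y\le L_e$. So $\nu_1,\nu_2$ are analytic there and uniformly $O(\varepsilon)$. For large $L$, the only zero of $P$ in this half-plane is $-\eta_1$, and $-\eta_2$ stays at a positive distance from the half-plane. By Rouch\'e's theorem, $Q$ has exactly one zero $-\eta$ in it. This zero is simple, it is real by symmetry, and $\eta\to\eta_1$ as $L\to\infty$. Also $K=O(|s|^{-4})$ as $|s|\to\infty$ in the half-plane.

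We invert \eqref{LT} and move the contour to the line $\mathcal L=\{\mathrm{Re}\,x=-1/L\}$. Since $Q(0)=\kappa/m_1$ and $Q(-10)=-\kappa/m_2$, the residues at $0$ and $-10$ cancel the first two terms of \eqref{LT}. Hence, for a constant $c_L$,
\[
V(t)=c_Le^{-\eta t}+\frac{\kappa^2}{m}\,\frac1{2\pi i}\int_{\mathcal L}e^{st}K(s)\,ds .
\]
It follows that $e^{\eta t}V(t)$ is bounded on $[0,\infty)$, and that
\begin{equation}\label{deriv}
V'(5L)+\eta V(5L)=\frac{\kappa^2}{m}\,e^{-55L}\,\frac1{2\pi i}\int_{\mathcal L}e^{5Lx}(s+\eta)K(s)\,ds .
\end{equation}
If $V$ were log-convex, then $e^{\eta t}V(t)$ would be convex and bounded, hence nonincreasing. So it suffices to show that \eqref{deriv} is positive.

\medskip\noindent\emph{Step 3: the dominant term.} On $\mathcal L$ we have $\xi_1,\xi_2=O(\varepsilon L)$, $\omega_e/P=O(1)$ and $|e^{5Lx}|\le1$. Expanding $1/Q$ by means of \eqref{Q} gives
\[
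K=\sum_{j+k\le3}K_{jk}(s)\,\xi_1^j\xi_2^k+O\big((\varepsilon L)^4|s|^{-4}\big).
\]
The $K_{jk}$ are rational functions that do not depend on $L$, and they are $O(|s|^{-4})$. Their poles lie in $\{0,-10,-\eta_1,-\eta_2\}$, hence outside the strip $|\mathrm{Re}\,x|\le1/20$. The remainder contributes $O(\varepsilon^4L^4)=o(\varepsilon^3)$ to the integral in \eqref{deriv}. The term $(j,k)$ contributes
\[
\frac{\varepsilon^{j+k}}{2\pi i}\int_{\mathcal L}\frac{(s+\eta)K_{jk}(s)\,e^{(5-2j-k)Lx}}{(s+1-\delta_1)^j(x-\varepsilon)^k}\,ds .
\]
If $2j+k\le4$, we move the contour to $\mathrm{Re}\,x=-1/20$. If $(j,k)=(3,0)$, we move it to $\mathrm{Re}\,x=1/20$. In both cases no pole is crossed, and the contribution is $O(e^{-L/20})=o(\varepsilon^3)$.

Only $(j,k)=(2,1)$ remains. From \eqref{Q} and $P=\omega_1+s$,
\[
K_{21}=-\frac{\omega_1\omega_2(3\omega_1-2P)}{s_1s_2P^4}=\frac{(s+1)\,x\,(2s-\omega_1)}{P^4}.
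\]
We move the contour to $\mathrm{Re}\,x=-1/20$ and let $L\to\infty$. By dominated convergence this term equals $\varepsilon^3(I+o(1))$, where
\[
I=\frac1{2\pi i}\int_{\mathrm{Re}\,x=-1/20}\frac{(s+\eta_1)(2s-\omega_1)}{(s+1)P^4}\,ds .
\]

\medskip\noindent\emph{Step 4: the sign of $I$.} With $X=-(s+\eta_1)$ and $Z=-(s+1)$, the integrand is
\[
\frac{2+\sqrt{26}-X-2/Z}{X^3(s+\eta_2)^4}.
\]
Its only pole to the left of the contour is $s=-\eta_2$, where $X=2\sqrt{26}>10$ and $Z=5+\sqrt{26}>10$. The residue there gives
\begin{align*}
I&=\frac{10(2+\sqrt{26})}{X^6}-\frac4{X^5}-2\Big(\frac{10}{X^6Z}+\frac6{X^5Z^2}+\frac3{X^4Z^3}+\frac1{X^3Z^4}\Big)\\
&>\frac{20+2\sqrt{26}}{104^3}-\frac{40}{10^7}>2\cdot10^{-5}.
\end{align*}
Thus \eqref{deriv} is positive for large $L$.
\end{proof}

\section{The almost observable case: Equilibrium strategies}

\subsection{Existence}

We can now extend the sign rule. Cases A, B and C below correspond to a negative, positive and zero value of $(\mu_1-\mu_2)(\rho_1-\rho_2)$.

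\begin{thm}\label{exist}
Suppose that $F_1$ is IMRL, that $F_2$ has a log-convex density and that $\rho_1>\rho_2$.
\begin{description}
\item[Case A: $\mu_1<\mu_2$.] The sequence $w_n$ is strictly increasing. Let $n_U=\inf\{n:\phi_n<0\}$. If $n_U=\infty$, then $\lceil\infty\rceil$ is the only threshold equilibrium. Otherwise $n_L=\min\{n:\Phi(n,0)\le0\}$ is at most $n_U$, and the pure threshold equilibria are $\lceil n_L\rceil,\ldots,\lceil n_U\rceil$. The remaining threshold equilibria consist of one strategy $\lceil n_0,\theta\rceil$ with $0<\theta<1$ for each $n_0$ such that $\Phi(n_0,0)<0<\phi_{n_0}$.
\item[Case B: $\mu_1>\mu_2$.] The sequence $w_n$ is strictly decreasing, and there is exactly one reverse-threshold equilibrium. It is $\lceil\infty\rceil$ if $\phi_0\ge0$ and $\lceil0\rceil$ if $\Phi(0,0)\le0$. Otherwise it is $\lfloor0,\theta\rfloor$, where $\theta$ is the unique root of $\Phi(0,\theta)=0$ in $(0,1)$.
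\item[Case C: $\mu_1=\mu_2$.] We have $w_n=1/\mu_1$, and $\lceil0\rceil$ or $\lceil\infty\rceil$ is an equilibrium.
\end{description}
\end{thm}

\begin{proof}
Stretching a law preserves IMRL and log-convexity of the density. So Theorem \ref{lc}(i) applies to $\tilde V_\kappa$, and Proposition \ref{clock} gives the monotonicity of $w_n$. Case C is immediate. The rest follows the argument of Economou and Manou (2013).

Let $\bar w(n,\theta)$ be the average of the $w_i$, $i\ge n$, with weights $(1-\theta)^{i-n}\Pp(N=i)$. It is continuous in $\theta$, it satisfies $\bar w(n,1)=w_n$, and $\Phi(n,\theta)$ has the sign of $R-C\bar w(n,\theta)$. Raising $\theta$ moves the weights towards smaller $i$ in the likelihood ratio order.

In Case A, $\bar w$ is therefore strictly decreasing in $\theta$, and it is strictly increasing in $n$. If $n_U=\infty$, then all the $\phi_n$ are positive and Proposition \ref{cond} leaves only $\lceil\infty\rceil$. Otherwise $\Phi(n_U,0)<0$, and the conditions of Proposition \ref{cond}(ii) read $n_L\le n_0\le n_U$. The equation $\Phi(n_0,\theta)=0$ has a root in $(0,1)$ exactly when $\Phi(n_0,0)<0<\phi_{n_0}$. The root is then unique, and the other conditions of Proposition \ref{cond}(iii) hold.

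In Case B, $\bar w$ is strictly increasing in $\theta$ and strictly decreasing in $n$. So exactly one of three alternatives holds: $\phi_0\ge0$, or $\Phi(0,0)\le0$, or $\Phi(0,\cdot)$ has a root in $(0,1)$, which is then unique. Monotonicity in $n$ supplies the remaining conditions of Proposition \ref{cond}.
\end{proof}

\subsection{Non-existence}

A failure of monotonicity need not by itself rule out a threshold equilibrium. However, we show that any failure of log-convexity does rule it out once the rates are suitably chosen. The idea is to make visits so frequent that a customer's decision depends on $V_\kappa$ only over a short interval.

\begin{prop}\label{none}
Let $F_1,F_2$ be arbitrary, and suppose that $V_\kappa$ is not log-convex for some $\kappa>0$. Then there are $\mu_1>0$, $\mu_2=\mu_1+\kappa$ and $R,C>0$ with the following property. For all sufficiently large $\lambda_1=\lambda_2=\lambda$, no threshold or reverse-threshold strategy is an equilibrium.
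\end{prop}

\begin{proof}
Let $\ell=\log V_\kappa$. Since $\ell'$ is not nondecreasing, there is $t_2>0$ with $M:=\max_{[0,t_2]}\ell'>\ell'(t_2)$. Let $t_1<t_2$ be a point at which the maximum is attained. Lemma \ref{basic} gives $-\kappa\le\ell'(0)<M\le0$. The function $h(t)=e^{-Mt}V_\kappa(t)$ thus satisfies
\[
h'\le0\ \text{on }[0,t_2],\qquad h'(0)<0,\qquad h'(t_1)=0,\qquad h(t_2)<h(t_1).
\]
It also satisfies $0<h(t)\le e^{\kappa t}$ and $|h'(t)|\le\kappa e^{\kappa t}$ for all $t$.

Fix $r\ge2\kappa$ so large that
\begin{equation}\label{rlarge}
\int_{t_1}^\infty e^{-rt}h'(t)\,dt<0,\qquad
y\int_0^\infty e^{-yt}h'(t)\,dt\le\frac{h'(0)}2\quad\text{for all }y\ge r .
\end{equation}
The first condition can be met because $e^{rt_2}$ times that integral is at most $h(t_2)-h(t_1)+\kappa e^{\kappa t_2}/(r-\kappa)$. The second can be met because its left side tends to $h'(0)$ as $y\to\infty$.

Take $\mu_1=r+M$, $\mu_2=\mu_1+\kappa$, $R=1$ and $C=r+\delta$, where $\delta>0$ is small. For $\lambda_1=\lambda_2=\lambda$ we have $\alpha=1/\lambda$, $\beta=0$ and $v(\lambda t)=e^{-rt}h(t)$ in Proposition \ref{clock}. Hence
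\begin{equation}\label{phi}
\phi_n=\int_0^\infty\pi_n(\lambda t)\psi(t)\,dt,\qquad \psi(t)=-e^{-rt}\big(h'(t)+\delta h(t)\big).
\end{equation}
The function $\psi$ is bounded, continuous and integrable. It does not depend on $\lambda$, and $\psi(t_1)<0$. Put $\Psi(t)=\int_t^\infty\psi(y)\,dy$. For $t\le t_1$ and $y\ge r$,
\[
\Psi(t)\ge-\int_{t_1}^\infty e^{-rs}h'(s)\,ds-\frac{\delta}{r-\kappa},\qquad
y\int_0^\infty e^{-(y-r)s}\psi(s)\,ds\ge\frac{|h'(0)|}2-2\delta .
\]
By \eqref{rlarge}, we can fix $\delta$ so that both right-hand sides are positive.

From \eqref{phi} we get $\Phi(0,\theta)=\int_0^\infty e^{-\lambda\theta t}\psi(t)\,dt>0$ for all $\theta\in[0,1]$. By Proposition \ref{cond}, this excludes $\lceil0\rceil$ and every $\lfloor0,\theta\rfloor$ with $0<\theta<1$.

Let $\Gamma_n$ be a sum of $n$ independent standard exponential variables. Then \eqref{phi} also gives
\[
\lambda\phi_n=\E\,\psi(\Gamma_{n+1}/\lambda),\qquad \Phi(n,0)=\E\,\Psi(\Gamma_n/\lambda).
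\]
For $n_1=\lfloor\lambda t_1\rfloor$ we have $\lambda\phi_{n_1}\to\psi(t_1)<0$ as $\lambda\to\infty$. For large $\lambda$, this excludes $\lceil\infty\rceil$ and every finite threshold $n_0>n_1$. For $n_0\le n_1$, we use $\E|\Gamma_{n_0}-n_0|\le\sqrt{n_0}$ to get
\[
\Phi(n_0,0)\ge\min_{[0,t_1]}\Psi-\sup|\psi|\,\sqrt{t_1/\lambda}.
\]
This is positive for large $\lambda$, which excludes all the remaining threshold strategies, pure or mixed.
\end{proof}

\subsection{The range of the sign rule}

Combining the previous results, we obtain the characterization announced in the introduction.

\begin{thm}\label{main}
Suppose that $F_2$ has a log-convex density. Then the following are equivalent.
\begin{enumerate}
\item[(a)] $F_1$ is IMRL.
\item[(b)] For all rates with $\rho_1>\rho_2$ and all $R,C$, there is a threshold equilibrium when $\mu_1\le\mu_2$ and a reverse-threshold equilibrium when $\mu_1>\mu_2$.
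\item[(c)] For all rates with $\lambda_1=\lambda_2$ and $\mu_1<\mu_2$, and all $R,C$, some threshold or reverse-threshold strategy is an equilibrium.
\end{enumerate}
Moreover, (c) implies (a) without the assumption on $F_2$.
\end{thm}

\begin{proof}
Theorem \ref{exist} shows that (a) implies (b), and (b) clearly implies (c). If (c) holds, then every $V_\kappa$ is log-convex by Proposition \ref{none}. Theorem \ref{lc}(ii) then gives (a).
\end{proof}

The assumption on $F_2$ cannot be weakened to DFR, even if $F_1$ is DFR as well and both laws are nearly exponential.

\begin{thm}\label{dfr}
For every $\varepsilon_0\in(0,1)$ there are DFR laws $F_1,F_2$ with failure rates in $[1-\varepsilon_0,1]$, rates $\lambda_1=\lambda_2$ and $\mu_2=\mu_1+10$, and $R,C>0$, such that no threshold or reverse-threshold strategy is an equilibrium.
\end{thm}

\begin{proof}
Take the laws defined by \eqref{param} with $L$ large, and apply Propositions \ref{example} and \ref{none}.
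\end{proof}

Finally, we allow either state to be the more congested one.

\begin{cor}\label{both}
Consider the property that a threshold or reverse-threshold equilibrium exists for all positive rates and all $R,C$. It holds if both phase laws have log-convex densities. It fails if either law is not IMRL, and it also fails for some pairs of DFR laws.
\end{cor}

\begin{proof}
If $\rho_1=\rho_2$, then $w_n$ is constant, so $\lceil0\rceil$ or $\lceil\infty\rceil$ is an equilibrium. For the remaining rates, apply Theorems \ref{main} and \ref{dfr}, exchanging the labels of the states when needed.
\end{proof}

\section{Summary and conclusions}

We have separated the two ingredients of the sign rule of Economou and Manou (2013). The product $(\mu_1-\mu_2)(\rho_1-\rho_2)$ arises because the environment has only two states. Its sign is opposite to that of the coefficient $\alpha$ in \eqref{wn}, whatever the phase laws are. The monotonicity in the queue length comes instead from the log-convexity of $V_\kappa$, which does depend on those laws.

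The role of the IMRL condition has a simple explanation. A long queue suggests that the station is in the congested state, but also that this state has already lasted a long time. Suppose that the congested state is the slow one. If its mean residual life increases, both pieces of evidence discourage joining. If its mean residual life decreases somewhere, a longer queue can announce that the slow phase is about to end. Theorem \ref{main} shows that any such decrease destroys the threshold structure for some rates and rewards. Theorem \ref{dfr} shows that this explanation is incomplete, since the two phases can interact to destroy the structure even when both are DFR.

Two limitations remain. Our condition on the congested phase is exact when the other phase has a log-convex density, but we have not found the weakest condition on that other phase. Also, the non-existence results use specially chosen visit rates and large arrival rates, so they do not decide existence for a given set of moderate rates.

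\section{Bibliography}

\begin{enumerate}
\item Avrachenkov, K. and Yechiali, U. (2026) Equilibrium joining strategies for queues in two-phase random environment. arXiv:2609.32345.

\item Block, H.W. and Savits, T.H. (1980) Laplace transforms for classes of life distributions. \textit{Annals of Probability} \textbf{8}, 465--474.

\item Brown, M. (1980) Bounds, inequalities, and monotonicity properties for some specialized renewal processes. \textit{Annals of Probability} \textbf{8}, 227--240.

\item Brown, M. (1981) Further monotonicity properties for specialized renewal processes. \textit{Annals of Probability} \textbf{9}, 891--895.

\item Economou, A. and Manou, A. (2013) Equilibrium balking strategies for a clearing queueing system in alternating environment. \textit{Annals of Operations Research} \textbf{208}, 489--514. arXiv:1112.5555.

\item Hassin, R. and Haviv, M. (2003) \textit{To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems.} Kluwer, Boston.

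\item Karlin, S. (1968) \textit{Total Positivity, Volume I.} Stanford University Press, Stanford.

\item Kerner, Y. (2011) Equilibrium joining probabilities for an M/G/1 queue. \textit{Games and Economic Behavior} \textbf{71}, 521--526.

\item Last, G. and Penrose, M. (2017) \textit{Lectures on the Poisson Process.} Cambridge University Press, Cambridge.

\item Manou, A., Canbolat, P.G. and Karaesmen, F. (2017) Pricing in a transportation station with strategic customers. \textit{Production and Operations Management} \textbf{26}, 1632--1645.

\item Manou, A., Economou, A. and Karaesmen, F. (2014) Strategic customers in a transportation station: when is it optimal to wait? \textit{Operations Research} \textbf{62}, 910--925.

\item Naor, P. (1969) The regulation of queue size by levying tolls. \textit{Econometrica} \textbf{37}, 15--24.

\item Shanthikumar, J.G. (1988) DFR property of first-passage times and its preservation under geometric compounding. \textit{Annals of Probability} \textbf{16}, 397--406.

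\item Stidham, S. (1974) Stochastic clearing systems. \textit{Stochastic Processes and their Applications} \textbf{2}, 85--113.

\item Tak\'acs, L. (1957) On certain sojourn time problems in the theory of stochastic processes. \textit{Acta Mathematica Academiae Scientiarum Hungaricae} \textbf{8}, 169--191.

\item Yu, Y. (2011) Concave renewal functions do not imply DFR interrenewal times. \textit{Journal of Applied Probability} \textbf{48}, 583--588.
\end{enumerate}

\end{document}
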